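# "Which explanations of model decay can be ruled out?" Minimax Tests for Variable-Specific Outcome Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model loses accuracy in a new domain, one would like to trace the loss to a few variables. The SHIFT framework of Singh et al. (2025) asks whether the target risk is a recalibration of the source risk that involves only a subset $X_s$. Its main theorem is asymptotic, concerns one fitted subgroup, and replaces the source risk by a binned version that must avoid the bin edges. We give a finite-sample test for the unbinned shift whose guarantee covers all subgroups at once, and we prove that it is optimal. For $\beta$-Hölder risks and covariate densities in dimension $d$, a recalibration map of smoothness $\gamma\in[1,2]$, and $n_0\ge n_1$ source and target observations, the smallest detectable unexplained decay is
$$n_1^{-2\beta/(4\beta+d)}+n_0^{-2\beta/(4\beta+d+|s|)}+n_0^{-\gamma\beta/(2\beta+d)}$$
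up to logarithms. This holds for every $\beta>0$, with no margin or product-of-errors condition. We also give a finite-sample confidence interval for the worst-subgroup decay, and show that a positive tolerance makes testing as hard as estimating the risks.

## 1 Introduction

Suppose a sepsis model is moved to a second hospital and performs worse. An analyst suspects that the new risk is the old risk adjusted for age. A useful diagnostic should retain this explanation if it is correct, and discard it if it leaves substantial decay unexplained in any subgroup of patients.

The detailed outcome test of SHIFT (Singh et al., 2025) was designed for this task. Its analysis is difficult because the candidate shift conditions on the unknown source risk $\mu_0$. Their Theorem D.2 proves asymptotic normality of a debiased statistic for a single subgroup, after $\mu_0$ has been rounded to a fixed grid. It assumes that $\mu_0(X)$ has no mass near the bin edges and that a product of nuisance errors is $o_p(n^{-1/2})$. Type I error control and consistency are deduced from this limit.

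Two questions remain. Can one protect the true, unbinned shift, which need not satisfy the binned null? And how much decay can a retained explanation miss? We answer both under Hölder smoothness. Our contributions are:

- A closed-form test that retains the true subset with probability $1-\alpha$ in finite samples and bounds the unexplained decay in every subgroup (Theorem 5.1). The nuisance estimates may converge at an arbitrarily slow polynomial rate.
- A matching lower bound, which shows that subset size and roughness of the recalibration map each carry a polynomial cost. Only the source sample pays these costs (Theorem 5.2).
- A valid test at every tolerance, based on the full supremum over subgroups. It is optimal up to logarithms for smooth maps and sparse subsets (Theorem 5.3).

## 2 Related Work

**Explaining performance changes.** The candidate shifts and the binning device come from Feng et al. (2024). Singh et al. (2025) introduced the subgroup hypotheses, and Elia et al. (2026) apply them to clinical deployments. For treatment effects, Kallus (2023) gives inference on the worst subgroup of a given size. That target does not condition on an unknown score.

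**Testing with an unknown index.** Smooth functionals of generated regressors are studied by Hahn and Ridder (2013) and Escanciano and Pérez-Izquierdo (2023). Escanciano et al. (2014) obtain asymptotic tests under rate conditions on the first stage. Significance tests such as those of Lavergne et al. (2015) and Lundborg et al. (2024) condition on observed variables. Conditional two-sample tests (Lee et al., 2024) correspond to the identity map. Reeve et al. (2021) assume region-dependent maps between source and target risks and derive classification rates. We know of no earlier minimax separation rate for testing such a relation.

| Work | Conditioning variable | Guarantee |
|---|---|---|
| Singh et al. (2025) | Binned source risk | Normal limit for a fitted subgroup |
| Escanciano and Pérez-Izquierdo (2023) | Generated regressor | Normal limit for a fixed functional |
| Lundborg et al. (2024) | Observed | Asymptotic level, minimax power |
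| **This paper** | Unbinned source risk | Finite-sample level, minimax power over all subgroups |

**Techniques.** Multiplying independent undersmoothed estimates follows Newey and Robins (2018). Projecting a noise-corrected Gram matrix onto the positive semidefinite cone follows Datta and Zou (2017). Our dyadic expansion is the Rademacher–Menshov device. The lower bounds use random signs (Ingster and Suslina, 2003) and moment matching (Lepski et al., 1999; Wu and Yang, 2019). Juditsky and Nemirovski (2002) showed that one-sided testing can be as hard as estimation.

## 3 Testing Framework

We observe independent i.i.d. samples of sizes $n_0$ and $n_1$ from a source law $P_0$ and a target law $P_1$ on $[0,1]^d\times\{0,1\}$. In domain $t$, let $p_t$ be the covariate density and let $\mu_t(x)=P_t(Y=1\mid X=x)$. All four functions are unknown.

**Condition 3.1.** For known $\beta>0$ and $L\ge2$, the functions $p_0,p_1,\mu_0,\mu_1$ have $\beta$-Hölder norm at most $L$, and $p_0,p_1\ge1/L$.

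The Hölder norm is the maximum of the sup norms of the derivatives of order less than $\beta$ and the Hölder constants of the highest such derivatives.

Fix a subset $s$ of size $q<d$, labelled so that $d\notin s$. Write $x=(z,v)$ with $z=x_s$, and call a set with $z$ fixed a *slice*. The candidate shift of Singh et al. (2025) and its residual are
$$g_s(z,u)=E_1[Y\mid X_s=z,\ \mu_0(X)=u],\qquad r_s(x)=\mu_1(x)-g_s(z,\mu_0(x)).$$
For a fixed predictor $f$ and a loss $\ell$ with values in $[0,1]$, put $c_f(x)=\ell(1,f(x))-\ell(0,f(x))$. The conditional target loss exceeds the loss under the candidate shift by $c_fr_s$. The largest unexplained decay is therefore
$$\Psi_s=\sup\{E_1[c_fr_s\mid X\in A]:\ P_0(A)\ge\epsilon,\ P_1(A)\ge\epsilon\},$$
where $\epsilon\in(0,1)$ is the minimum prevalence.

### 3.1 Exact shifts: *Which subset?*

Let $\mathcal G_1$ be the class of $L$-Lipschitz maps $g:[0,1]\to[0,1]$. For $\gamma\in(1,2]$, let $\mathcal G_\gamma$ contain the differentiable $g\in\mathcal G_1$ such that
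$$|g'(u)-g'(u')|\le L|u-u'|^{\gamma-1},\qquad \sum_i\{g'(t_i)-g'(t_{i-1})\}^2\le L^2$$
for all $u,u'$ and every increasing sequence $(t_i)$. The second requirement is bounded quadratic variation. It is automatic for $\gamma\ge3/2$, and also holds if $g'$ has total variation at most $L$.

A *$\gamma$-link* is a measurable $g(z,u)$ with $g(z,\cdot)\in\mathcal G_\gamma$ for every $z$. No regularity in $z$ is required. For example, adding a bounded function of $z$ to the log odds gives a 2-link when $L$ is large enough.

> **Hypothesis 3.2 (exact shift).** $H_s^{\rm ex}$: $\mu_1(x)=g(z,\mu_0(x))$ almost everywhere, for some $\gamma$-link $g$.

This is the case in which $s$ is the true subset. As in SHIFT, $s$ is *flagged* as an explanation when its null is not rejected.

*Remark (binning changes the null).* Take uniform covariates, $\epsilon<1/2$, the 0–1 loss and $f\equiv0$. Let $\mu_0=\mu_1=u+a(x_d-1/2)$, with $a>0$ and range strictly inside one bin. There is no shift, and no mass lies near a bin edge. Yet the binned residual averages $a/4$ on $\{x_d>1/2\}$. A consistent binned test with tolerance below $a/4$ therefore discards the true subset with probability tending to one.

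*Remark (the link needs some regularity).* Take uniform covariates, $\mu_1=1/2+h(x_d)$ and $\mu_0=1/2+th(x_d)$, where $h\ne0$ is small, smooth and centred. For $t\ne0$, $\mu_1$ is a function of $\mu_0$, whereas $r_s=h$ at $t=0$. Rejection probabilities are continuous in $t$. A level-$\alpha$ test for unrestricted links thus has power at most $\alpha$ against this fixed alternative.

### 3.2 Tolerant shifts: *How much is unexplained?*

> **Hypothesis 3.3 (tolerance $\tau\ge0$).** $H_s(\tau)$: $\Psi_s\le\tau$.

This is the detailed outcome hypothesis of Singh et al. (2025), before binning and before restriction to one subgroup. It is implied by $H_s^{\rm ex}$.

## 4 Inference Procedure

Define
$$\rho=n_1^{-\frac{2\beta}{4\beta+d}}+n_0^{-\frac{2\beta}{4\beta+d+q}}+\Big(\frac{\log n_0}{n_0}\Big)^{\frac{\gamma\beta}{2\beta+d}},\qquad 
\Lambda=\begin{cases}(\log n_0)^{3/2},&1<\gamma\le 3/2,\\ 1,&\text{otherwise.}\end{cases}$$
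Unmarked norms and inner products are Euclidean or Lebesgue $L^2$. Constants depend only on $(\alpha,\beta,\gamma,d,L)$, and on $\epsilon$ and $\tau$ where these appear. Both sample sizes exceed such a constant.

Split each sample into five folds of equal size, numbered $0,\dots,4$. For $1/b\in\mathbb N$, divide $[0,1]^d$ into cubes of side $b$. Let $K_b$ be the kernel of the orthogonal projection onto functions that are, on each cube, polynomials of degree less than $\lceil\beta\rceil$ in each coordinate. A fold of size $N$ from domain $t$ gives
$$\tilde p_t(x)=\frac1N\sum_iK_b(x,X_i),\qquad \tilde F_t(x)=\frac1N\sum_iY_iK_b(x,X_i).$$

**Step 1. Fit pilots and form strata.** From fold 0, obtain $\hat p_t\in[1/L,L]$ and $\hat\mu_t\in[0,1]$ such that, with probability at least $1-\alpha/3$,
$$\|\hat p_t-p_t\|_\infty\vee\|\hat\mu_t-\mu_t\|_\infty\le\delta_t:=C_0\Big(\frac{\log n_t}{n_t}\Big)^{\frac{\beta}{2\beta+d}},\qquad t=0,1.\tag{1}$$
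Any learner satisfying (1) may be used. The standard choice is to clip $\tilde p_t$ and $\tilde F_t/\hat p_t$ at bandwidth of order $(\log n_t/n_t)^{1/(2\beta+d)}$. It satisfies (1) by Bernstein's inequality and a union bound over the polynomial coefficients.

Let $w=4\delta_0$, and let $J$ be the least integer with $(2^J-1)w\ge1$. We use two staggered grids, $\pi=1,2$, whose bins are respectively
$$[jw,(j+1)w)\quad\text{and}\quad[(j-\tfrac12)w,(j+\tfrac12)w),\qquad 0\le j<2^J.$$
Put $u_j=\min(jw,1)$. The bins enter only the statistic, and the hypothesis remains unbinned.

Fix a slice $z$ and a grid $\pi$. Let $j(v)$ index the bin containing $\hat\mu_0(z,v)$. Let $Q$ be the orthogonal projection on $L^2(dv)$ that subtracts the mean on each stratum $\{v:j(v)=j\}$.

Under $H_s^{\rm ex}$, $Q\mu_1$ is nearly a multiple of $Q\mu_0$ on each stratum. To model these slopes, split $\{0,\dots,2^J-1\}$ into $2^l$ equal consecutive blocks at each level $l=0,\dots,J$. For a block $I$ of level $l$ and a coefficient vector $a$, set
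$$\phi_I(j)=\frac{\mathbb 1\{j\in I\}}{2(l+1)},\qquad\theta_a(j)=\sum_Ia_I\phi_I(j).$$
Then $\sum_I\phi_I(j)^2\le1$, so $\|\theta_a\|_\infty\le\|a\|$. We regard $\phi_I$ and $\theta_a$ as functions of $v$ through $j(v)$. Multiplication by them commutes with $Q$.

**Step 2. Compute a debiased ridge residual.** Take $b=1/\lceil\rho^{-1/\beta}\rceil$. On folds $i=1,\dots,4$, compute
$$\tilde\mu_t^{(i)}=\hat\mu_t+\frac{\tilde F_t^{(i)}-\hat\mu_t\tilde p_t^{(i)}}{\hat p_t}.\tag{2}$$
For each $(z,\pi)$, define linear maps into $L^2(dv)$ by $G_ia=\theta_a\,Q\tilde\mu_0^{(i)}(z,\cdot)$. The matrix $G_3^*G_4$ is symmetric, and $(\cdot)_+$ replaces its negative eigenvalues by zero. With $\lambda=\kappa\rho^2$ for a large constant $\kappa\ge1$, let
$$W=Q-G_1\{(G_3^*G_4)_++\lambda\}^{-1}G_2^*,\qquad T_s=\sum_{\pi=1}^2\int\big\langle\tilde\mu_1^{(1)}(z,\cdot),\,W\tilde\mu_1^{(2)}(z,\cdot)\big\rangle\,dz.$$

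**Theoretical properties.** The estimates (2) have bias $O(\rho)$, although their pointwise variance may diverge. Every product in $T_s$ uses independent copies, so this variance does not become a squared-noise bias. The statistic involves neither a fitted subgroup nor the predictor $f$.

## 5 Results

**The true subset is flagged, and a flagged subset explains every subgroup.** Let $\|\cdot\|_{P_1}$ be the $L^2(P_1)$ norm. Let $\Delta_s=\inf_g\|\mu_1-g(z,\mu_0)\|_{P_1}$, where $g$ ranges over $\gamma$-links.

**Theorem 5.1.** Let $\alpha\in(0,1)$. There are constants $\kappa,C$ such that, under Condition 3.1, with probability at least $1-\alpha$,
$$C^{-1}\|r_s\|_{P_1}^2-C\rho^2\le T_s\le C(\Delta_s^2+\Lambda^2\rho^2).\tag{3}$$
Flag $s$ when $T_s\le C\Lambda^2\rho^2$. On the event (3):

1. If $H_s^{\rm ex}$ holds, then $s$ is flagged.
2. If $s$ is flagged, then for every $f$, every $\ell$ and every subgroup $A$ of positive probability,
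$$\big|E_1[c_fr_s\mid X\in A]\big|\le 2C\Lambda\rho/\sqrt{P_1(A)}.$$

In particular, the test has level $\alpha$, and its power is at least $1-\alpha$ whenever $\Psi_s>2C\Lambda\rho/\sqrt\epsilon$.

No regularity of $g_s$ is needed under the alternative. To treat a fixed list of subsets simultaneously, divide $\alpha$ by the length of the list.

**No test detects substantially smaller decay.**

**Theorem 5.2.** Let $\ell$ be the 0–1 loss, $f$ any classifier, $\alpha\in(0,1/4)$ and $n_1\le n_0$. Consider any test with level $\alpha$ over the laws satisfying Condition 3.1 and $H_s^{\rm ex}$. Its power is at most $3\alpha$ at some law satisfying Condition 3.1 with
$$\Psi_s\ge c\left[n_1^{-\frac{2\beta}{4\beta+d}}+(\log n_0)^{-C}\Big(n_0^{-\frac{2\beta}{4\beta+d+q}}+n_0^{-\frac{\gamma\beta}{2\beta+d}}\Big)\right],$$
where $c,C>0$ are constants. This remains true if both covariate densities are known to be uniform.

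For $n_0=n_1=n$, the minimax exponent is therefore
$$\min\Big\{\frac{2\beta}{4\beta+d+q},\ \frac{\gamma\beta}{2\beta+d}\Big\},$$
with a phase transition at $\gamma=(4\beta+2d)/(4\beta+d+q)\in(1,2)$. For Lipschitz links it equals the estimation exponent $\beta/(2\beta+d)$. For every $\gamma>1$ it is strictly larger, so the test detects decay that is polynomially smaller than the error in the risk on which it conditions.

If $n_0\ge n_1^2$ and $\Lambda=1$, the two theorems match up to constants at $n_1^{-2\beta/(4\beta+d)}$. This is the classical rate for testing a completely specified regression function.

**A positive tolerance can be tested, at a slower rate.** For $n_0=n_1=n$, let
$$\eta^2=(\log n/n)^{\gamma\beta/(2\beta+d)}+\Lambda\,n^{-\beta/(2\beta+q)}.$$

**Theorem 5.3.** Consider the laws that satisfy Condition 3.1 and for which $g_s$ has a version that is a $\gamma$-link.

1. The estimator $\hat\Psi_s$ of Appendix C satisfies $|\hat\Psi_s-\Psi_s|\le C\eta$ with probability at least $1-\alpha$. Hence, for every $\tau\ge0$, rejecting when $\hat\Psi_s>\tau+C\eta$ has level $\alpha$ for $H_s(\tau)$ and power at least $1-\alpha$ when $\Psi_s>\tau+2C\eta$.
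2. Take the 0–1 loss, $f\equiv0$, $\epsilon\le1/8$ and a sufficiently small fixed $\tau>0$. Every level-$\alpha$ test of $H_s(\tau)$ has power at most $3\alpha$ at some law with $\Psi_s\ge\tau+c\,n^{-\beta/(2\beta+d)}/(\log n)^3$.

The two parts match up to logarithms when $\gamma=2$ and $d\ge2\beta+2q$.

## 6 Conclusion

We have determined, up to logarithms, how much subgroup decay is needed to rule out a variable-specific outcome shift when $n_1\le n_0$. The guarantee holds for the unbinned shift, in finite samples, and over all subgroups.

Our assumptions and those of Singh et al. (2025) are not nested. We remove their gap and product conditions, but we assume known smoothness bounds and obtain no normal limit. Our critical values involve conservative constants, and we do not treat covariate shifts. Adaptation to unknown smoothness remains open, as does the optimal tolerant rate outside the range above.

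## Impact Statement

A flagged subset accounts statistically for the change in performance. It need not be the cause of that change, so it should be reviewed before a deployed model is altered.

# Appendix

**Table of contents.** Appendix A proves Theorem 5.1, Appendix B proves Theorem 5.2, and Appendix C proves Theorem 5.3.

## A Test of an exact shift

**Outline.** We bound a population ridge residual below in terms of $\|r_s\|$ and above in terms of $\Delta_s$. We then show that source noise changes this residual by a small factor, and that target noise adds an error of the required size.

Throughout, we condition on pilots satisfying (1). Put $\bar\mu_t=E\tilde\mu_t^{(i)}$, $k=b^{-(d-q)}$ and $m=n_0b^q$. The definition of $\rho$ gives
$$\frac{\sqrt k}{m}\lesssim\rho^2,\qquad\frac{b^{-d/2}}{n_1}\lesssim\rho^2,\qquad b^\beta+\delta_0^\gamma+\delta_1^2\lesssim\rho,\qquad\delta_0^2\lesssim\rho^2\sqrt k.\tag{4}$$
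For the last bound, note that
$$n_0^{-2\beta/(2\beta+d)}\le\rho^{2-(d-q)/(2\beta+d)},\qquad \rho^2\sqrt k\asymp\rho^{2-(d-q)/(2\beta)}.$$
The first exponent of $\rho$ is strictly larger than the second. It remains so after multiplication by $1-\iota$ for small $\iota>0$, and $\log n_0/n_0\lesssim n_0^{-(1-\iota)}$.

**Lemma A.1.** For any bandwidth $b$, the biases of $\tilde p_t$ and $\tilde F_t$ as estimates of $p_t$ and $p_t\mu_t$ are uniformly $O(b^\beta)$, and $\|\bar\mu_t-\mu_t\|_\infty\lesssim b^\beta+\delta_t^2$. If $e$ is the centred version of $\tilde p_t$, $\tilde F_t$ or $\tilde\mu_t$, then
$$Ee(x)^2\lesssim\frac{b^{-d}}{n_t},\qquad E\langle e,h\rangle^2\lesssim\frac{\|h\|^2}{n_t},\qquad E\langle e(z,\cdot),h'\rangle^2\lesssim\frac{\|h'\|^2}{n_tb^q}$$
for all fixed $h\in L^2(dx)$ and $h'\in L^2(dv)$.

*Proof.* Local polynomial reproduction and Taylor's theorem give the first two biases. Substituting them in (2) gives
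$$\bar\mu_t-\mu_t=(p_t/\hat p_t-1)(\mu_t-\hat\mu_t)+O(b^\beta).$$
For $\tilde F_t$, the three random quantities are centred averages of
$$YK_b(x,X),\qquad Y(K_bh)(X),\qquad YK_b(z,X_s)(K_bh')(X_{-s}),$$
where we use the product form of the kernel. Their second moments are $O(b^{-d})$, $O(\|h\|^2)$ and $O(b^{-q}\|h'\|^2)$, because $p_t\le L$ and $K_b$ is an orthogonal projection. The same argument applies to $\tilde p_t$. The noise in (2) combines these two noises with fixed bounded multipliers. ∎

**Lemma A.2.** Let $g\in\mathcal G_\gamma$. Let $h$ be $g$ or $g^2$, or, if $\gamma>1$, $g'$ or $gg'$. There is $a$ with $\|a\|\lesssim\Lambda$ and $\theta_a(j)=h(u_j)$ for all $j$.

*Proof.* Each such $h$ is bounded and has bounded quadratic variation. Put $c_I=h(u_0)$ for the root block. For a block $I$ with parent $I'$, put $c_I=h(u_{\min I})-h(u_{\min I'})$. Then $h(u_j)=\sum_{I\ni j}c_I$, so we take $a_I=2(l+1)c_I$.

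At each level $l\ge1$, the nonzero $c_I$ are increments over non-overlapping intervals. Their squares sum to $O(1)$, so $\|a\|^2\lesssim J^3\lesssim(\log n_0)^3$.

If $\gamma=1$ or $\gamma>3/2$, then $h$ is Hölder of some order $\vartheta>1/2$. Since $2^Jw\lesssim1$, the level sums are then $O(2^{-l(2\vartheta-1)})$, and $\|a\|\lesssim1$. ∎

For each $(z,\pi)$, let $y=Q\bar\mu_1(z,\cdot)$ and $G=EG_i$. Define
$$R^2=\min_a\{\|y-Ga\|^2+\lambda\|a\|^2\},\qquad\mathcal R^2=\sum_\pi\int R^2\,dz.$$

**Lemma A.3.** With constants that may depend on $\kappa$,
$$\|r_s\|_{P_1}^2\lesssim\mathcal R^2+\rho^2\qquad\text{and}\qquad\mathcal R^2\lesssim\Delta_s^2+\Lambda^2\rho^2.$$

*Proof.* We begin with the second bound. Fix a slice and $g\in\mathcal G_\gamma$. If $\gamma>1$, use Lemma A.2 to choose $\theta_a(j)=g'(u_j)$. If $\gamma=1$, take $a=0$.

On stratum $j$ we have $|\mu_0-u_j|\le5\delta_0$. Thus $g(\mu_0)-\theta_a\mu_0$ is within $O(\delta_0^\gamma)$ of a constant, which $Q$ removes. As $|\theta_a|\le L$, Lemma A.1 and (4) give
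$$\|y-Ga\|=\|Q(\bar\mu_1-\theta_a\bar\mu_0)\|\le\|\mu_1-g(\mu_0)\|+O(\rho).$$
Also $\lambda\|a\|^2\lesssim\Lambda^2\rho^2$. Integrate over $z$, use $p_1\ge1/L$, and take the infimum over links.

For the first bound, let $a$ be the ridge minimizer. Then $\|\theta_a\|_\infty\le R/\sqrt\lambda\le R/\rho$, and so
$$\|Q(\mu_1-\theta_a\mu_0)\|\le R+O\big(\rho(1+\|\theta_a\|_\infty)\big)\lesssim R+\rho.\tag{5}$$
On stratum $j$ of grid $\pi$, the function on the left equals $\mu_1-h_{\pi j}(\mu_0)$ for an affine map $h_{\pi j}$.

The edges of the two grids alternate at spacing $2\delta_0$. For each $u\in[0,1]$, some bin $(\pi,j)$ therefore contains $[u-\delta_0,u+\delta_0]\cap[0,1]$. Define $h(u)=h_{\pi j}(u)$ using the first such bin. By (1), every $v$ lies in the stratum selected for $u=\mu_0(z,v)$. Hence $\{\mu_1-h(\mu_0)\}^2$ is pointwise at most the sum of the two squared residuals in (5).

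Doing this on every slice produces a measurable function of $(z,\mu_0)$. Its squared $L^2(P_1)$ distance from $\mu_1$ is $O(\mathcal R^2+\rho^2)$. The conditional expectation $g_s$ minimizes this distance. ∎

**Lemma A.4.** For each $(z,\pi)$, with constants independent of $\kappa\ge1$,
$$E|\langle y,Wy\rangle-R^2|\lesssim\frac{R^2}{\sqrt\kappa},\qquad E\|Wy\|^2+E\|W^*y\|^2\lesssim\sqrt k\,R^2,\qquad E\|W-Q\|_{\rm HS}^2\lesssim k,$$
where HS denotes the Hilbert–Schmidt norm.

*Proof.* On stratum $j$, $|\bar\mu_0-u_j|\lesssim\delta_0+\rho$. Using $\sum_I\phi_I^2\le1$, Lemma A.1 and (4), we obtain
$$\|G\|_{\rm HS}^2\le E\|G_i\|_{\rm HS}^2\le E\|Q\tilde\mu_0^{(i)}\|^2\lesssim\delta_0^2+\rho^2+k/m\lesssim\rho^2\sqrt k.\tag{6}$$
For fixed $h$, the same ingredients give
$$E\|(G_i-G)^*h\|^2=\sum_IE\langle\tilde\mu_0^{(i)}-\bar\mu_0,\phi_IQh\rangle^2\lesssim\|h\|^2/m.\tag{7}$$

Let $M=G^*G+\lambda$, $\hat M=(G_3^*G_4)_++\lambda$ and $D=\|\hat M-M\|_{\rm HS}/\lambda$. Write
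$$G_3^*G_4-G^*G=(G_3-G)^*G_4+\{(G_4-G)^*G\}^*.$$
Apply (7) to the columns of $G_4$, conditionally on fold 4, and to those of $G$. The expected squared HS norm is $O(\rho^2\sqrt k/m)=O(\rho^4)$. Taking the positive part is the HS projection onto a convex cone that contains $G^*G$, so it cannot increase this error. Thus $ED^2\lesssim\kappa^{-2}$.

The ridge minimizer is $a=M^{-1}G^*y$. It satisfies $\lambda\|a\|^2\le R^2$ and $R^2=\|y\|^2-\langle G^*y,a\rangle$. Put $\hat a=\hat M^{-1}G^*y$. Since $\hat a-a=\hat M^{-1}(M-\hat M)a$ and $\hat M\succeq\lambda$,
$$\|\hat a\|\le(1+D)R/\sqrt\lambda.$$
By (6), $\|y\|\le R+\|G\|_{\rm HS}\|a\|\lesssim k^{1/4}R$. By (7) and (4), the vectors $\xi_i=(G_i-G)^*y$ therefore satisfy $E\|\xi_i\|^2\lesssim\rho^2R^2$.

Expanding $W$ gives
$$\langle y,Wy\rangle-R^2=\hat a^\top(\hat M-M)a-\hat a^\top(\xi_1+\xi_2)-\xi_1^\top\hat M^{-1}\xi_2.$$
The first term is at most $D(1+D)R^2$ in absolute value, which has mean $O(R^2/\kappa)$. By Cauchy–Schwarz, the other two have mean absolute values $O(R^2/\sqrt\kappa)$ and $O(R^2/\kappa)$. This proves the first claim.

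Next, $Wy=y-G_1(\hat a+\hat M^{-1}\xi_2)$. The vector in parentheses is independent of $G_1$ and has second moment $O(R^2/\rho^2)$. So (6) gives $E\|Wy\|^2\lesssim\sqrt kR^2$. Exchanging folds 1 and 2 handles $W^*$.

Finally, $E\|W-Q\|_{\rm HS}^2\le\lambda^{-2}E\|G_1\|_{\rm HS}^2\,E\|G_2\|_{\rm HS}^2\lesssim k$. ∎

**Proof of Theorem 5.1.** Let $\bar T=\sum_\pi\int\langle y,Wy\rangle\,dz$. By Lemma A.4 and Markov's inequality, we can fix $\kappa$ so that $|\bar T-\mathcal R^2|\le\mathcal R^2/4$ with probability at least $1-\alpha/3$.

For each grid, regard $W$ as an operator on $L^2(dx)$ acting slice by slice. Let $e_i=\tilde\mu_1^{(i)}-\bar\mu_1$. Since $W=QWQ$,
$$T_s-\bar T=\sum_\pi\big\{\langle e_1,W\bar\mu_1\rangle+\langle W^*\bar\mu_1,e_2\rangle+\langle e_1,We_2\rangle\big\}.$$
Here $e_1$, $e_2$ and $W$ are independent. The pointwise and slice bounds in Lemma A.1, followed by Lemma A.4, give
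$$E\|We_2\|^2\lesssim\frac{b^{-d}}{n_1}+\int\frac{E\|W-Q\|_{\rm HS}^2}{n_1b^q}\,dz\lesssim\frac{b^{-d}}{n_1}.$$
We now apply the bound of Lemma A.1 on the full cube, which averages the target noise across slices. With Lemma A.4 and (4), it gives
$$E(T_s-\bar T)^2\lesssim\frac{\sqrt k\,\mathcal R^2}{n_1}+\frac{b^{-d}}{n_1^2}\lesssim\rho^2\mathcal R^2+\rho^4.$$
Hence $|T_s-\bar T|\le\mathcal R^2/4+C'\rho^2$ with probability at least $1-\alpha/3$.

Including the event (1), with probability at least $1-\alpha$ we have
$$\mathcal R^2/2-C'\rho^2\le T_s\le2\mathcal R^2+C'\rho^2.$$
Lemma A.3 now gives (3). Under $H_s^{\rm ex}$, $\Delta_s=0$, which proves part 1. If $s$ is flagged, (3) gives $\|r_s\|_{P_1}^2\le2C^2\Lambda^2\rho^2$. Part 2 follows from Cauchy–Schwarz and $|c_f|\le1$. ∎

## B Lower bounds

**Outline.** For each term of the rate we construct a null prior and an alternative prior that the data cannot distinguish. Covariates are uniform throughout.

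We may give domain $t$ a Poisson$(2n_t)$ number of observations. Applying a fixed-sample test to $n_t$ of them, when enough are available, changes its rejection probabilities by $o(1)$.

Let $K=2\lceil\log_2n_0\rceil$, and let $j$ be uniform on $\{0,\dots,2K-1\}$. Let $\nu_0$ and $\nu_1$ be the laws of $\cos\{\pi(j+\frac12)/K\}$ and $\cos(\pi j/K)$. Both sets of angles integrate trigonometric polynomials of degree below $2K$ exactly. Hence the moments of $\nu_0$ and $\nu_1$ agree through order $2K-1$. Since $K$ is even,
$$K^{-1}\le|\zeta|\le1-K^{-2}\ \text{ for }\zeta\sim\nu_0,\qquad\nu_1\{0\}=\frac1K,\qquad\nu_1\{1\}=\frac1{2K}.\tag{8}$$

Fix baseline risks $\mu_t^\circ\in[1/4,3/4]$ and write $\mu_t=\mu_t^\circ+h_t$. For perturbations $h=(h_0,h_1)$ and $h'=(h_0',h_1')$, define
$$[h,h']=\sum_{t=0}^12n_t\int\frac{h_th_t'}{\mu_t^\circ(1-\mu_t^\circ)}.$$
By the Poisson generating function, the product of the two likelihood ratios has mean $\exp[h,h']$ under the baseline.

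**Lemma B.1.** Take $O(n_0)$ disjoint regions, with $h=0$ outside them. Independently on each region, let $h=h_\omega^0+\zeta h_\omega^1$, where $\omega$ is random and independent of $\zeta$. For an independent copy $\omega'$, put
$$S=\sum_{i,i'\in\{0,1\}}\big|[h_\omega^i,h_{\omega'}^{i'}]\big|.$$
If $Ee^{2S}\lesssim1$ on every region, the data distributions under $\zeta\sim\nu_0$ and $\zeta\sim\nu_1$ are at total variation distance $O(1/n_0)$.

*Proof.* On one region, the difference of the two mixture likelihood ratios has baseline second moment
$$E_{\omega,\omega'}\iint\exp[h,h']\,d(\nu_1-\nu_0)(\zeta)\,d(\nu_1-\nu_0)(\zeta').$$
The exponent is affine in $\zeta$ and bounded in absolute value by $S$. The first $2K$ terms of the exponential series therefore integrate to zero. The remainder is at most
$$4E\sum_{i\ge2K}\frac{S^i}{i!}\le4^{1-K}Ee^{2S}.$$
By Cauchy–Schwarz, total variation on the region is $O(2^{-K})=O(n_0^{-2})$. Regions are independent, so the total distance is at most the sum of these bounds. ∎

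Let $\psi(y)=\prod_i\psi_0(y_i)$. Here $\psi_0:\mathbb R\to[0,1]$ is smooth, is supported inside $(0,1)$, and equals one exactly on $[1/4,3/4]$. Let $\varphi=\partial_d\psi$, which integrates to zero on every slice. Write $\psi_B,\varphi_B$ for their copies on a grid cube $B$ of side $b$, with unchanged height. We call $\{\psi_B=1\}$ the *plateau* of $B$.

In each construction, $1/b$ is a multiple of 8 and $\sigma=c_0b^\beta$ for a small constant $c_0$. Sums of these bumps with coefficients at most $2\sigma$ in absolute value have Hölder norm at most $1/4$.

**Proof of Theorem 5.2.** We first reduce the problem to bounding $\|r_s\|_1$. For the 0–1 loss, $|c_f|=1$. Suppose $\int c_fr_s\ge0$. Let $A$ consist of $\{c_fr_s>0\}$ together with the fraction $\epsilon$ of its complement on which $c_fr_s$ is largest. Then $A$ has measure at least $\epsilon$, and
$$\Psi_s\ge\int(c_fr_s)_+-\epsilon\int(c_fr_s)_-\ge\frac{1-\epsilon}2\|r_s\|_1.$$
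Replacing $\mu_1$ by $1-\mu_1$ reverses the sign of $r_s$. It preserves Condition 3.1, the null, and total variation distances.

Now suppose a null prior and an alternative prior give data distributions within $\alpha/4$ in total variation, and that $\|r_s\|_1\ge r$ with alternative probability $1-o(1)$. After reflecting both priors if necessary, $\Psi_s\ge(1-\epsilon)r/2$ with probability at least $1/2-o(1)$. The average power is at most $5\alpha/4+o(1)$. Some law in this event therefore has power at most $3\alpha$.

It remains to construct such priors for each term. The largest term is at least a third of the sum.

*Target term.* Take $b\asymp n_1^{-2/(4\beta+d)}$ and $\mu_0\equiv1/2$. Under the null, $\mu_1\equiv1/2$. Under the alternative, $\mu_1=1/2+\sigma\sum_B\omega_B\varphi_B$, with independent uniform signs $\omega_B$. Then $g_s\equiv1/2$ and $\|r_s\|_1\gtrsim\sigma$. The chi-squared divergence is
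$$\cosh\big(8n_1\sigma^2b^d\|\varphi\|^2\big)^{b^{-d}}-1\le\exp(Cc_0^4)-1,$$
which is small enough when $c_0$ is small.

*Subset term.* For $q=0$ this term is dominated by the preceding one, so let $q\ge1$. Take $b\asymp n_0^{-2/(4\beta+d+q)}$. Group cubes with the same $z$-coordinates into $b^{-q}\lesssim n_0$ slabs, each containing $k=b^{-(d-q)}$ cubes. Independently on each slab, draw $\zeta$ and uniform signs, and set
$$\mu_0=\frac12+\zeta\sigma\sum_B\omega_B\varphi_B,\qquad\mu_1=\frac12+\frac\sigma K\sum_B\omega_B\varphi_B.$$

Under $\nu_0$, the null holds with the linear link $g(z,u)=1/2+(u-1/2)/(K\zeta)$. Its slope is at most one in absolute value by (8).

Under $\nu_1$, a slab with $\zeta=0$ has constant source risk, so $r_s=\mu_1-1/2$ there. As $b^{-q}/K\to\infty$, at least a fraction $1/(2K)$ of the slabs are of this kind with probability tending to one. Thus $\|r_s\|_1\gtrsim\sigma/K^2$.

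Take the slabs as regions, with baseline $1/2$. Since $n_1\le n_0$ and $n_0\sigma^2b^d\lesssim k^{-1/2}$,
$$S\lesssim k^{-1/2}\Big|\sum_B\omega_B\omega'_B\Big|.$$
The sum has $k$ independent signs, so $Ee^{2S}\lesssim1$ and Lemma B.1 applies.

*Link term.* Take $b\asymp n_0^{-1/(2\beta+d)}$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Set
$$H=\sigma^\gamma K^{-2\lceil\beta\rceil-4},\qquad g(u)=\frac12+H\chi\Big(1+K^2\Big(\frac{u-1/2}\sigma-1\Big)\Big).$$
The sup norm and total variation of $g'$ are $O(HK^2/\sigma)$. For $\gamma>1$, its $(\gamma-1)$-Hölder constant is $O(H(K^2/\sigma)^\gamma)$. These bounds tend to zero, so $g\in\mathcal G_\gamma$.

Call a cube *left* if it lies in $\{x_d\le1/2\}$, and *right* otherwise. With independent $\zeta_B$, define
$$(\mu_0,\mu_1)=\begin{cases}\big(\tfrac12+\sigma\psi_B,\ g(\tfrac12+\sigma\psi_B)\big)&\text{on left cubes},\\ \big(\tfrac12+\sigma\zeta_B\psi_B,\ \tfrac12\big)&\text{on right cubes}.\end{cases}$$
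The Hölder norm of $\mu_1-1/2$ is $O(Hb^{-\beta}K^{2\lceil\beta\rceil})=o(1)$, so Condition 3.1 holds.

Under $\nu_0$, (8) gives $\zeta_B\psi_B\le1-K^{-2}$. Hence $\mu_1=g(\mu_0)$ everywhere.

Under $\nu_1$, consider a slice that meets the plateaus. Its level set $\{\mu_0=1/2+\sigma\}$ consists of all its left plateaus, where $\mu_1=1/2+H$, and its right plateaus with $\zeta_B=1$, where $\mu_1=1/2$. The left plateaus carry at least half the mass of this set. So $r_s\le-H/2$ on every right plateau with $\zeta_B=1$. With probability tending to one, at least a fraction $1/(4K)$ of the right cubes have $\zeta_B=1$. Thus $\|r_s\|_1\gtrsim H/K$.

Include the left cubes in the baseline and take the right cubes as regions. Then $S\lesssim n_0\sigma^2b^d\lesssim1$, and Lemma B.1 applies. ∎

## C Test with a tolerance

**Outline.** We estimate $g_s$ on each slice by debiased least squares, and then optimize over all subgroups.

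Let $n_0=n_1=n$ and $\delta=\delta_0$. Keep the pilots of Step 1, and set $U(z,v)=u_{j(v)}$ using the first grid. On fold 1, compute $\tilde p_1$, $\tilde F_1$ and $\tilde\mu_0$ at bandwidth $b=1/\lceil n^{1/(2\beta+q)}\rceil$. Define
$$\hat{\mathcal L}_z(g)=\int\Big[\tilde p_1\,g(U)^2-2\tilde F_1\,g(U)+2\hat p_1\{g(U)-\hat\mu_1\}g'(U)(\tilde\mu_0-U)\Big]dv,$$
omitting the last term if $\gamma=1$. Let $\hat g_z$ minimize this criterion over $\mathcal G_\gamma$ to within $1/n$. The criterion depends continuously on finitely many values of $g$ and $g'$, so a measurable choice can be made from a fixed countable subclass. Set
$$\hat r=\hat\mu_1-\hat g_z(\hat\mu_0),\qquad\hat\Psi_s=\sup\left\{\frac{\int_Ac_f\hat r\hat p_1}{\int_A\hat p_1}:\ \int_A\hat p_0\ge\epsilon,\ \int_A\hat p_1\ge\epsilon\right\}.$$

**Lemma C.1.** Under the assumptions of Theorem 5.3, conditionally on pilots satisfying (1), $E\|\hat r-r_s\|^2\lesssim\eta^2$.

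*Proof.* Let $\mathcal L_z(g)=\int p_1\{g(\mu_0)^2-2\mu_1g(\mu_0)\}\,dv$. Expand $u\mapsto g(u)^2-2\mu_1g(u)$ around $U$. As $|\mu_0-U|\le5\delta$, the remainder is $O(\delta^\gamma)$. Together with (1) and Lemma A.1, this gives
$$\sup_g|E\hat{\mathcal L}_z(g)-\mathcal L_z(g)|\lesssim\delta^\gamma+b^\beta.$$

The centred criterion is a sum of at most four terms $\langle h(U)\omega,e(z,\cdot)\rangle$. Here $h$ is as in Lemma A.2, $e$ is as in Lemma A.1, and $\omega$ is a fixed bounded weight that does not depend on $g$. Uniformly in $g$, each term is at most
$$C\Lambda\Big(\sum_I\langle\phi_I\omega,e(z,\cdot)\rangle^2\Big)^{1/2}$$
in absolute value. This has mean $O(\Lambda/\sqrt{nb^q})$. Therefore $E\sup_g|\hat{\mathcal L}_z-\mathcal L_z|\lesssim\eta^2$.

By the definition of conditional expectation, for almost every $z$,
$$\int p_1\{\hat g_z(\mu_0)-g_s(z,\mu_0)\}^2dv=\mathcal L_z(\hat g_z)-\mathcal L_z(g_s(z,\cdot))\le2\sup_g|\hat{\mathcal L}_z-\mathcal L_z|+\frac1n.$$
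Integrate over $z$ and use $p_1\ge1/L$. Replacing $\mu_0,\mu_1$ by their pilots changes the fitted residual by at most $(L+1)\delta\lesssim\eta$. ∎

**Proof of Theorem 5.3.** *Part 1.* A set that meets the prevalence constraints for one of the pairs $(p_0,p_1)$ and $(\hat p_0,\hat p_1)$ has masses at least $\epsilon-\delta$ under the other pair. Enlarge it by Lebesgue measure $L\delta$, or to the whole cube if less than that remains. All four functions are at least $1/L$, and $\delta\le1-\epsilon$. The enlarged set therefore meets the other pair's constraints.

The numerators of the two corresponding ratios differ by $O(\delta+\|\hat r-r_s\|)$. Their denominators are at least $\epsilon$ and differ by $O(\delta)$. Applying this in both directions gives
$$|\hat\Psi_s-\Psi_s|\lesssim\delta+\|\hat r-r_s\|.$$
Lemma C.1 and Markov's inequality prove part 1.

*Part 2.* Use the notation of Appendix B with $b\asymp n^{-1/(2\beta+d)}$. Here $c_f\equiv1$. Let $\chi_1:[0,1]\to[-1,1]$ be smooth, odd about $1/2$, and equal to one on $[0,1/4]$. For each cube $B\subset\{1/8\le x_d\le1/4\}$, let $\psi_B^\dagger$ be the reflection of $\psi_B$ in $\{x_d=1/2\}$. Summing over these cubes, set
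$$\mu_0\equiv\frac12,\qquad\mu_1=\frac12+\tau\chi_1(x_d)+\sigma\sum_B(\zeta_B-1+K^{-2})(\psi_B-\psi_B^\dagger).$$
Condition 3.1 holds for small $\tau$. Antisymmetry gives $g_s\equiv1/2$, so $r_s=\mu_1-1/2$.

Under $\nu_0$, the coefficients $\zeta_B-1+K^{-2}$ lie in $[-2,0]$. Once $\sigma\le\tau$, we have $r_s\le\tau$ everywhere, so $H_s(\tau)$ holds.

Under $\nu_1$, $r_s=\tau+\sigma/K^2$ on each plateau with $\zeta_B=1$. The set $\{r_s\ge\tau\}$ contains $\{x_d\le1/8\}$, so it is an admissible subgroup. With probability tending to one,
$$\Psi_s\ge\tau+\int(r_s-\tau)_+\ge\tau+c\sigma/K^3.$$

Apply Lemma B.1 with baseline $(1/2,\,1/2+\tau\chi_1)$, taking each cube together with its reflection as a region. Again $S\lesssim n\sigma^2b^d\lesssim1$. The average power under $\nu_1$ is therefore at most $\alpha+o(1)$, which proves part 2. ∎
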